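# First-Order Sigmoid Recurrent Networks Cannot Exactly Simulate Generic Second-Order Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare first-order and second-order recurrent neural networks with tanh or logistic neurons on binary strings. For hard-limiting neurons, output layers and state-splitting make the two orders equivalent. We prove that this fails for sigmoid neurons when real-valued outputs must agree exactly. If a second-order Single Layer Recurrent Neural Network (SLRNN) has nondegenerate weights and infinitely many reachable states, as almost all do, then no first-order network computes its output. The first-order network may have any size, any real weights, multilayer feedback, and any output stage built from arithmetic, comparisons, square roots, exponentials and logarithms. One second-order neuron with weights 2 and 3 is already out of reach. For all but countably many starting states, agreement on the strings of length $T$ alone forces size $2^{\Omega(T)}$ on stacked first-order networks of bounded depth whose output stages have boundedly many exponentials and logarithms. These results concern exact outputs, such as next-symbol probabilities. They do not separate the languages accepted by thresholding an output.

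## 1 Introduction

In a first-order Recurrent Neural Network (RNN), the input symbol shifts the biases of the neurons. In a second-order RNN, such as those used for grammatical inference in [6], it also selects the weights. Goudreau, Giles, Chakradhar and Chen [7] asked whether this makes a second-order network more powerful. For hard-limiting neurons they showed that it does, but only until the first-order network is given output layers and is allowed to split states, as in Minsky's construction [12].

Later work reinforced the equivalence. Networks of either order implement all finite-state machines, also with sigmoid neurons [2, 4, 13]. First-order saturated-linear networks simulate higher-order recognizers with polynomial slowdown [14]. The recent separations known to us compare networks of given hidden size or use linear neurons [10, 11].

A sigmoid network, however, usually has infinitely many states. We ask whether state-splitting, or any other device, converts every second-order sigmoid network into a first-order one with the same outputs. Equality of outputs is the criterion that arises when RNNs are compared as probability distributions over strings [16].

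The alphabet is $\{0,1\}$, and $\tau=\tanh$ acts coordinatewise. Logistic neurons reduce to this case by an affine change of variables. A *second-order SLRNN* $\mathcal S$ with $N$ neurons starts from $y^0\in\mathbb R^N$. On reading the symbol $a_t$ it computes

$$z^t=W_{a_t}y^{t-1}+b_{a_t},\qquad y^t=\tau(z^t). \tag{1}$$

Its output is $c\cdot y^t$ for a fixed vector $c\ne0$. We write $z(w)$ and $y(w)$ for the net inputs and the state after a string $w$.

We call $\mathcal S$ *nondegenerate* if $W_0$ and $W_1$ are invertible and, for every nonzero $\varepsilon\in\{-1,0,1\}^N$, the $2N$ numbers $|(W_a\varepsilon)_i|$ are nonzero and pairwise distinct. For $N=1$ this says that the two weights are nonzero and differ in magnitude. Our running example is

$$y^t=\tau\big((2+a_t)\,y^{t-1}\big),\qquad y^0=1,\quad c=1. \tag{2}$$

A *first-order network* has a real state vector $h$. In one step it evaluates a finite list of neurons $p_1,p_2,\dots$ and then forms a new state:

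$$p_i=\tau\big(\ell_i(h,p_1,\dots,p_{i-1})+\beta_i\big),\qquad h'=\ell(h,p)+\beta. \tag{3}$$

The maps $\ell_i$ and $\ell$ are linear and never change. The input acts only through the biases. Each symbol may be presented as its own fixed, nonempty sequence of steps, with arbitrary biases in each. Thus Equation 3 covers arbitrary input codes, multilayer feedback and linear skip connections. We write $h(w)$ for the state after $w$, and $m\ge1$ for a bound on the number of neuron evaluations per symbol.

A *stack of depth $D$* is the following special case. It takes one step per symbol, and its state is the vector of its neuron values. The neurons form $D$ layers. Each neuron reads the previous values of its own layer and the current values of lower layers. A first-order SLRNN is a stack of depth one.

An *output stage* $g$ is a finite straight-line program. Its instructions are real constants, the four arithmetic operations, the hard limiter, square root, $\exp$ and $\log$. An undefined operation returns 0. We write $k$ for the number of $\exp$ and $\log$ instructions. Sigmoid, ReLU, multiplicative, normalization and softmax layers can all be written in this way. Some restriction on $g$ is necessary, since the state of the single neuron $h'=\tau(h/4+2a-1)$, started at 0, determines the whole input string.

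The first-order network *reproduces* $\mathcal S$ on $w$ if

$$g(h(w))=c\cdot y(w). \tag{4}$$

Theorem 1 shows that Equation 4 fails on some string whenever $\mathcal S$ is nondegenerate and reaches infinitely many states. Theorem 2 gives the exponential size bound for stacks, for all but countably many starting states. Theorem 3 shows that the example can be approximated arbitrarily well, but that a fixed stack with a continuous output stage can do so only with unbounded parameters.

The closest earlier arguments are the identifiability theorems for sigmoid networks [1, 5, 15, 17]. They compare networks on a continuum of real inputs, whereas ours agree only on strings. We use Ax's transcendence theorem [3] instead, together with the dimension count developed for exponential fields by Zilber [18] and Kirby [9].

The proof has two parts. First, an exact simulation must contain literal copies of the neuron values of $\mathcal S$. Second, these equalities survive an operation that deletes all biases. After the deletion, a first-order network no longer sees its input, while $\mathcal S$ still produces a different value for every string. There are then too few neurons to hold the copies.

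## 2 Exact Relations among Sigmoid Neurons

Let $F$ be either $\mathbb R$ or a nonprincipal ultrapower of $\mathbb R$. An element of the ultrapower is a class of real sequences, and all operations, including $\exp$, act termwise. Networks and output stages can therefore be evaluated in $F$.

An exponential polynomial is an expression built with $+$, $\times$ and $\exp$. Call a subfield $C\subseteq F$ *closed* if it contains the coordinates of every nonsingular solution in $F^d$ of $d$ exponential-polynomial equations in $d$ unknowns with coefficients in $C$. In particular, $e^C\subseteq C$. We use Ax's theorem in the following form, which follows from Theorem 1.2 of [9].

**Ax's inequality.** *Let $C$ be closed. If $z_1,\dots,z_d\in F$, with $d\ge1$, are linearly independent over $\mathbb Q$ modulo $C$, then $C(z_1,\dots,z_d,e^{z_1},\dots,e^{z_d})$ has transcendence degree at least $d+1$ over $C$.*

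We need two kinds of closed subfield. The field $\mathbb R$ is closed in its ultrapower, because each of the systems above has only finitely many nonsingular real solutions [8]. Also, every finite set of reals lies in a countable closed subfield of $\mathbb R$, obtained by repeatedly adjoining such solutions.

### 2.1 Linear Independence

Fix $F$ and a closed subfield $C$. A *space* is a $\mathbb Q$-subspace $A$ of $F$ that contains $C$ and has finite dimension modulo $C$. We denote this dimension by $\dim A$. Let $K_A$ be the field of elements of $F$ that are algebraic over $C(A,e^A)$, and put

$$\delta(A)=\operatorname{trdeg}(K_A/C)-\dim A.$$

Then $0\le\delta(A)\le\dim A$, and $\delta(A)\ge1$ unless $A=C$. For $r\le\infty$, call $A$ *$r$-stable* if $\delta(B)\ge\delta(A)$ for every space $B\supseteq A$ with $\dim B\le\dim A+r$.

**Lemma 1** *A space of dimension $p$ is contained in an $r$-stable space. For finite $r$, the latter can be taken of dimension at most $p(r+1)$.*

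*Proof.* While the current space is not $r$-stable, enlarge it by at most $r$ dimensions so that $\delta$ decreases. This can happen at most $p$ times. ∎

An *elementary extension* replaces $A$ by $A+\mathbb Qz$, where $z\in K_A$ or $e^z\in K_A$. It cannot increase $\delta$. Hence $s\le r$ elementary extensions of an $r$-stable space leave $\delta$ unchanged and give an $(r-s)$-stable space. Furthermore,

$$A\text{ is 1-stable and }z\in K_A\setminus A\quad\Longrightarrow\quad e^z\notin K_A\ \text{ and }\ \tau(z)\notin K_A. \tag{5}$$

Indeed, $e^z\in K_A$ would give $\delta(A+\mathbb Qz)=\delta(A)-1$, and $e^z$ is algebraic over $\mathbb Q(\tau(z))$.

A *run over $A$* is a finite sequence $z_1,\dots,z_s$ in which each $z_i$ is a $K_A$-linear combination of $1,\tau(z_1),\dots,\tau(z_{i-1})$. Suppose that the parameters and starting states of our networks lie in $K_A$. Then their net inputs on finitely many strings, listed in order of computation, form a run. Call $z_i$ *new* if $z_i\notin A$. If $z_i$ is not new, both $z_i$ and $\tau(z_i)$ lie in $K_A$.

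The next lemma is an analogue of the independence lemma of [15] that needs no real input variable.

**Lemma 2** *Take a run of length at most $r$ over an $r$-stable space $A$. Choose one representative $z$ of each pair $\pm z$ that contains a new member of the run. Then 1 and the corresponding values $\tau(z)$ are linearly independent over $K_A$.*

*Proof.* Adjoining $z_1,\dots,z_s$ in order is a sequence of elementary extensions. Let $x_1,\dots,x_d$ be the members that increase the dimension. By Equation 5, $e^{x_1},\dots,e^{x_d}$ are algebraically independent over $K_A$.

Choose a common denominator $q$ so that

$$2z_i=\alpha_i+\frac1q\sum_l\nu_{il}x_l,\qquad \alpha_i\in A,\quad \nu_i\in\mathbb Z^d.$$

With $Y_l=e^{x_l/q}$ and $\gamma_i=e^{\alpha_i}>0$, we have

$$\tau(z_i)=1-\frac{2}{1+\gamma_iY^{\nu_i}}.$$

The member $z_i$ is new exactly when $\nu_i\neq0$.

A nontrivial linear relation would be an identity of rational functions in the $Y_l$. Choose $\omega\in\mathbb Z^d$ so that $\nu\mapsto\omega\cdot\nu$ is injective on the finite set $\{0,\pm\nu_1,\dots,\pm\nu_s\}$, and substitute $Y_l=X^{\omega_l}$. Since $\tau$ is odd, we may choose the representatives so that $\mu_i=\omega\cdot\nu_i>0$. We obtain a nonempty sum

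$$\sum_i\frac{\theta_i}{1+\gamma_iX^{\mu_i}}=\text{constant},$$

where every $\theta_i$ is nonzero and the pairs $(\gamma_i,\mu_i)$ are distinct.

Let $\mu$ be the least of the $\mu_i$, and let $P$ be their product. Expand in powers of $X$. Term $i$ contributes to $X^{\mu(1+jP)}$ only if $\mu_i$ divides $\mu(1+jP)$. Since $\mu_i$ is coprime to $1+jP$, this forces $\mu_i=\mu$. Therefore

$$\sum_{i:\,\mu_i=\mu}\theta_i\gamma_i\,(\gamma_i^P)^j=0\qquad\text{for all }j\ge0.$$

The $\gamma_i$ in this sum are distinct and positive, so the $\gamma_i^P$ are distinct. This contradicts the invertibility of the Vandermonde matrix. ∎

Lemma 2 lets us delete the biases consistently. Set $V_0=K_A$. For $j\ge1$, let $V_j$ be the $K_A$-vector space with one basis vector for each pair $\{\xi,-\xi\}$ of nonzero elements of $V_{j-1}$. Let $\varphi:V_{j-1}\to V_j$ send 0 to 0, and send the two members of each pair to its basis vector and the negative of that vector.

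Fix a run as in Lemma 2 and *mark* one new member $z_*$. On the span of $1,\tau(z_1),\dots,\tau(z_s)$, define $K_A$-linear maps $\lambda_j$ into $V_j$ by $\lambda_j(1)=0$ and

$$\lambda_0(\tau(z))=\begin{cases}1&z=z_*\\-1&z=-z_*\\0&\text{otherwise,}\end{cases}\qquad\quad \lambda_j(\tau(z))=\varphi(\lambda_{j-1}(z))\quad(j\ge1). \tag{6}$$

By induction on $j$, Lemma 2 allows these values to be prescribed on the representatives. Equation 6 then holds for every member $z$ of the run. For new members this follows from oddness, and for the others both sides vanish.

We call the $\lambda_j$ *shadows*. They vanish on $K_A$, and hence on every bias.

### 2.2 Second-Order SLRNNs

For the rest of Section 2, $\mathcal S$ is nondegenerate, its weights $W_a,b_a,c$ lie in $C$, and its starting state lies in $F^N$. We first show that the shadows of $\mathcal S$ record the input string.

**Lemma 3** *Suppose that $\mathcal S$ starts in $K_A^N$, and that the run includes its net inputs on a prefix-closed set of strings. Let the marked member be a coordinate of $z(u)$. Fix $j\ge1$. Then the vectors $\lambda_j(y_i(uv))$, for $1\le i\le N$ and for all $v$ of length $j$ with $uv$ in the set, are distinct basis vectors of $V_j$, up to sign.*

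*Proof.* The vector $\varepsilon=\lambda_0(y(u))$ lies in $\{-1,0,1\}^N$ and is nonzero. We have $\lambda_0(z(ua))=W_a\varepsilon$. By nondegeneracy, the coordinates of these two vectors are nonzero and distinct up to sign. Applying $\varphi$ gives the case $j=1$.

Assume the statement for $j$. For $|v|=j$,

$$\lambda_j(z_i(uva))=\sum_l(W_a)_{il}\,\lambda_j(y_l(uv)). \tag{7}$$

These vectors are nonzero. For different $v$ they have disjoint supports. For the same $v$, the magnitudes $|(W_a)_{i1}|$ differ for different pairs $(a,i)$, by nondegeneracy with $\varepsilon=(1,0,\dots,0)$. The vectors are therefore distinct up to sign, and applying $\varphi$ completes the induction. ∎

We also need members to mark.

**Lemma 4** *If the starting state is not in $C^N$, then no space contains all coordinates of all the vectors $z(0^t)$, $t\ge1$.*

*Proof.* Suppose that one does. Let $E_t$ be the space spanned by $C$ and the coordinates of $z(0^s)$ for $s\ge t$. These spaces decrease, so $E_t=E_{t+1}=E$ for some $t$. Equation 1 shows that $E_{t+1}\subseteq C(e^{E_t})$. Hence $\operatorname{trdeg}(K_E/C)\le\dim E$, which forces $E=C$.

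Thus $z(0^t)\in C^N$. Since $W_0$ is invertible, $y(0^{t-1})\in C^N$. If $\tau(z)\in C$, then $e^{2z}\in C$, and Ax's inequality with $d=1$ gives $z\in C$. We can therefore continue backward until we find that the starting state lies in $C^N$, a contradiction. ∎

### 2.3 First-Order Networks

The following lemma says that an output stage can do only the last few steps of the work of $\mathcal S$. All earlier new values must be computed by first-order neurons.

**Lemma 5** *Let a first-order network reproduce $\mathcal S$ on a string $w$ of length $T$. Let $A$ be $r$-stable with $r\ge(m+N)T+k$, and let $K_A$ contain all parameters, output constants and starting states. If $u$ is a nonempty prefix of $w$ with $|u|\le T-k-2$, then every coordinate of $z(u)$ outside $A$ equals, up to sign, a net input of the first-order network on $w$.*

*Proof.* Write $w_j$ for the prefix of length $j$. Adjoin to $A$ all first-order net inputs on $w$. This takes at most $mT$ elementary extensions and gives a space $U$ whose field $K_U$ contains the coordinates of $h(w)$.

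Now execute the output stage, adjoining the argument of each $\exp$ and the result of each $\log$. The other instructions stay within the current field. After at most $k$ further elementary extensions we have a space $U'$ with

$$c\cdot y(w)=g(h(w))\in K_{U'}.$$

We claim that $z(w_j)\in(U')^N$ for all $j<T$. The space $U'$ is $NT$-stable, and the net inputs of $\mathcal S$ on $w$ form a run over it. If $z(w_j)$ had a coordinate outside $U'$, we could mark that coordinate and form shadows over $U'$. Lemma 3 would give $\lambda_{T-j}(c\cdot y(w))\ne0$. But these shadows vanish on $K_{U'}$. This proves the claim.

Let $U_0=U$, and obtain $U_j$ by adjoining the coordinates of $z(w_j)$ to $U_{j-1}$. These are elementary extensions, and $U_j\subseteq K_{U_{j-1}}$. Suppose that $U_j\ne U_{j-1}$ for some $j<T$. By Equation 5, $y(w_j)$ has a coordinate outside $K_{U_{j-1}}$. Since the weight matrices are invertible, so does $z(w_{j+1})$. Hence $U_{j+1}\ne U_j$.

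Once the dimension grows, it therefore grows at every later step, and $\dim U_{T-1}\ge\dim U+T-j$. By the claim, $U_{T-1}\subseteq U'$, so $T-j\le k$. We conclude that

$$z(w_j)\in U^N\qquad\text{for }j\le T-k-1.$$

Let $a$ be the symbol that follows $u$ in $w$. Then $z(ua)\in U^N$, and $y(u)=W_a^{-1}(z(ua)-b_a)$. So every coordinate of $y(u)=\tau(z(u))$ is a $K_A$-linear combination of 1 and the first-order neuron values on $w$. Lemma 2, applied over $A$ to the joint run of the two networks, gives the conclusion. ∎

## 3 Implementation of Second-Order SLRNNs

We now count shadows. The first count applies to every first-order network. The second uses the layered structure of a stack to give a bound at each finite length.

### 3.1 Strings of Every Length

**Theorem 1** *Let $\mathcal S$ be a nondegenerate second-order SLRNN with infinitely many reachable states. No first-order network, with any output stage as defined in Section 1, reproduces $\mathcal S$ on all strings.*

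*Proof.* Suppose that one does. Choose strings $w^{(1)},w^{(2)},\dots$ that lead $\mathcal S$ to pairwise distinct states. Let $F$ be the ultrapower, and let $C=\mathbb R$. Restart the two networks in $F$ from the classes of the sequences $(h(w^{(i)}))_i$ and $(y(w^{(i)}))_i$.

Equation 4 still holds for every string, since it holds termwise. The new starting state of $\mathcal S$ is not in $\mathbb R^N$, since its terms are distinct. By Lemma 1, there is an $\infty$-stable space $A$ containing the coordinates of both starting states.

Put $\kappa=k+2$ and choose $L\ge1$ so that

$$2^L>2m(L+\kappa+2). \tag{8}$$

For $t\ge1$, define *window $t$* to be the set of first-order net inputs computed after the prefix $0^t$ on the strings

$$0^t\,v\,0^\kappa,\qquad v\in\{0,1\}^L. \tag{9}$$

A window has at most $M=2^Lm(L+\kappa)$ members.

*Choice of the mark.* By Lemma 4, infinitely many coordinates of the vectors $z(0^s)$ lie outside $A$ and are distinct up to sign. Choose $2M$ of them, all occurring by some time $t_0$. Each window meets at most $M$ of the corresponding $2M$ pairs $\pm z$. Hence one pair $\pm z_*$ is absent from at least half of the windows $t_0+1,\dots,2t_0$. Call those windows *good*.

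Let $s\le t_0$ be the first time at which a coordinate of $z(0^s)$ lies in this pair, and mark that coordinate. Take the run of both networks on all strings in Equation 9 with $t_0<t\le2t_0$. Write

$$\Lambda=(\lambda_0,\lambda_1,\lambda_2,\dots).$$

*The first-order network has few shadows.* For a net input $z$ in a good window, Equation 6 gives

$$\Lambda(\tau(z))=\big(0,\varphi(\lambda_0(z)),\varphi(\lambda_1(z)),\dots\big).$$

The map $\Lambda$ is linear and vanishes on the biases, and the linear maps in Equation 3 do not depend on the input. By induction, the value of $\Lambda$ on the $i$-th neuron evaluated after $0^t$ depends only on $i$ and $\Lambda(h(0^t))$. It does not depend on $v$.

A good window therefore contributes at most $m(L+\kappa)$ shadow sequences of neuron values. The computation on $0^{2t_0}$ contributes at most $2mt_0$. Together they form a set $\mathcal X$ with

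$$|\mathcal X|\le m\,t_0\,(L+\kappa+2). \tag{10}$$

*The second-order network has many.* Consider the sequences $\Lambda(y_1(0^tv))$ for good $t$ and $v\in\{0,1\}^L$. By Lemma 3, the entry of index $t+L-s$ is nonzero. For fixed $t$, these entries are distinct up to sign.

Every later entry is zero. To see this, use

$$\lambda_j(y(wa))=\varphi\big(W_a\lambda_{j-1}(y(w))\big)$$

to trace such an entry backward. We arrive either at $\lambda_0(y(0^{s'}))$ with $1\le s'<s$, which is zero by the choice of $s$, or at a shadow of the starting state, which is also zero.

The last nonzero index thus determines $t$. We have found at least $2^Lt_0/2$ nonzero sequences that are distinct up to sign.

Each $z_1(0^tv)$ is new, since the shadow of its value is nonzero. By Lemma 5, it equals, up to sign, a first-order net input on $0^tv0^\kappa$. So each of our sequences belongs to $\mathcal X$ up to sign. This gives $|\mathcal X|\ge2^Lt_0/2$, contradicting Equations 8 and 10. ∎

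The hypotheses hold for Lebesgue-almost every choice of weights and starting state, for every $N$. Nondegeneracy excludes finitely many algebraic hypersurfaces. The transition for symbol 0 is then injective, so a finite reachable set makes $y^0$ periodic. For each period this is an analytic condition, and it is a proper one because it fails outside $[-1,1]^N$.

The example in Equation 2 satisfies the hypotheses from every positive starting state. Such a state is not fixed by both transitions, and a strictly increasing map moves a point that it does not fix along a strictly monotone orbit.

It would not suffice to assume that the two weights differ. Take one neuron with weights $2$ and $-2$ and no biases. Its state is $(1-2\pi)\tilde y$, where $\tilde y'=\tau(2\tilde y)$ and $\pi\in\{0,1\}$ is the parity of the input. Parity has an exact update of the form in Equation 3:

$$\pi'=\frac{2\tau(\pi+a)-\tau(2)(\pi+a)}{2\tau(1)-\tau(2)}.$$

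One multiplication in the output stage completes the simulation.

### 3.2 Strings of One Length

Say that a stack has *size at most $n$* if it has at most $n$ neurons and its output stage has at most $n$ instructions. Sigmoid output layers may be counted as layers of the stack with zero recurrent weights, in which case they add nothing to $k$.

**Theorem 2** *Fix the weights of a nondegenerate second-order SLRNN. For all but countably many starting states, there is a constant $\gamma>0$ with the following property. If a stack of depth $D$ and size at most $n$, whose output stage has $k$ exponentials and logarithms, reproduces the SLRNN on all strings of length $T\ge1$, then*

$$n^5T^3\ge\gamma\,2^{\,T-D-2k}.$$

*Proof.* Let $F=\mathbb R$, and let $C$ be a countable closed subfield containing the weights of $\mathcal S$. We exclude the starting states in $C^N$. We may assume $n\ge N$, at the cost of a factor $N^5$ in $\gamma$.

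First consider $\mathcal S$ alone. Take an $\infty$-stable space containing the coordinates of $y^0$. By Lemma 4, some $z(0^{s_0})$ has a coordinate outside it, which we mark. For any $j\ge1$, Lemma 3 and Equation 7 show that the numbers

$$z_1(0^{s_0}v\,0),\qquad v\in\{0,1\}^j, \tag{11}$$

have nonzero shadows $\lambda_j$ with disjoint supports. They are therefore linearly independent over $\mathbb Q$ modulo $C$. The integer $s_0$ does not depend on the stack.

The weights, biases and output constants of the stack, together with both starting states, comprise at most $2n^2+5n\le7n^2$ numbers. Put $r=4n^2T^2$. By Lemma 1, these numbers lie in an $r$-stable space $A$ with

$$\dim A\le35n^4T^2.$$

Let $j$ be least with $2^j>35n^4T^2$. One of the numbers in Equation 11 lies outside $A$. Thus $z_1(u)\notin A$ for a string $u$ of length $s=s_0+j+1$.

Let $L$ be least with $2^L>nT$, and put $\kappa=k+2$. We claim that

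$$T\le s+L+D+2k+2. \tag{12}$$

Suppose not. Then $q=T-s-L-\kappa$ satisfies $q\ge\kappa+D-1$. Consider the strings

$$u\,0^q\,v\,0^\kappa,\qquad v\in\{0,1\}^L,$$

all of length $T$. The joint run of the two networks on these strings has length at most $2^L(n+N)T\le r$. Mark $z_1(u)$ and form shadows over $A$. Put $J=q+L$. By Lemma 3, the $2^L$ vectors

$$\lambda_J\big(y_1(u0^qv)\big) \tag{13}$$

are nonzero and distinct up to sign.

Now consider a neuron of the stack in layer $d$ at time $t$. Its shadow $\lambda_i$ depends only on the first $t-i+d-1$ symbols, and on none if this number is nonpositive. This is clear for $i=0$, and for $t=0$, where every shadow vanishes. Otherwise, Equation 6 expresses it through $\lambda_{i-1}$ of layer $d$ at time $t-1$ and of lower layers at time $t$. The assertion follows by induction on $i$.

In particular, $\lambda_J$ of any neuron at any time up to $T$ depends only on the first

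$$T-J+D-1=s+\kappa+D-1\le s+q$$

symbols. These symbols are common to all our strings. So the neuron values of the stack have at most $nT$ different shadows $\lambda_J$ in total.

By Lemma 5, every vector in Equation 13 occurs among them up to sign. This contradicts $2^L>nT$ and proves Equation 12.

Finally, $2^j\le70n^4T^2$ and $2^L\le2nT$. Substitution in Equation 12 gives

$$2^{\,T-D-2k}\le1120\cdot2^{s_0}\,n^5T^3.$$

∎

For fixed $D$ and $k$, the least size is therefore $2^{\Theta(T)}$. The upper bound is table lookup: one neuron records the string, and $O(2^T)$ output instructions list the answers. The bound must depend on $k$, since an output stage with $NT$ exponentials can rerun $\mathcal S$ from a shift register.

## 4 State-Splitting and Approximation

We can now locate the step at which state-splitting fails. Suppose that the activation function $\sigma$ vanishes on negative arguments, as the hard limiter and the ReLU do, and that the second-order network has bounded states. Following the idea of [7, 12], keep one copy $p_a$ of the layer for each symbol:

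$$p_a^t=\sigma\big(W_a(p_0^{t-1}+p_1^{t-1})+b_a-B\,[a\ne a_t]\,\mathbf 1\big). \tag{14}$$

For large $B$, the copy for the wrong symbol is exactly zero, and $p_0^t+p_1^t=y^t$. Thus $2N$ first-order neurons suffice.

A sigmoid neuron cannot be switched off exactly. Theorem 1 shows that no finite collection of further sigmoid neurons can cancel the residue. The residue can be made small, but only at the following price.

**Theorem 3** *Let $\mathcal S$ be the neuron of Equation 2.*

*(a) For every $B\ge6$, a first-order SLRNN with two neurons, an affine output and parameters of magnitude at most $B$ has error at most $4e^{7-2B}$ on every string.*

*(b) Fix the shape of a stack, and an output stage whose value is jointly continuous in the state and in its own constants. For every $B$ there are $\eta>0$ and $L$ such that, whenever all parameters and starting values have magnitude at most $B$, every string can be extended by at most $L$ symbols to one on which the error is at least $\eta$.*

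*Proof.* For (a), use the output $\hat y=p_0+p_1+1$, start from $p_0=p_1=0$, and let

$$p_a^t=\tau\big((2+a)\hat y^{t-1}-B\,[a\ne a_t]\big).$$

Since $0<1+\tau(x)\le2e^{2x}$, for $\hat y^{t-1}\in[0.9,1.1]$ we have

$$0<\hat y^t-\tau\big((2+a_t)\hat y^{t-1}\big)\le2e^{7-2B}.$$

Both $\hat y^t$ and $y^t$ therefore stay in $[0.9,1.1]$. On this interval, the two transitions of $\mathcal S$ have slope at most $1/2$. Summing the geometric series bounds the error by $4e^{7-2B}$.

For (b), consider all triples consisting of a parameter vector bounded by $B$, a state of the stack bounded by $\max(B,1)$, and a state $y\in[0.9,1]$ of $\mathcal S$. They form a compact set that includes every configuration that can occur.

By Theorem 1, from each triple some string produces a nonzero error. The error on a fixed string is a continuous function of the triple. By compactness, finitely many strings suffice for all triples, and the largest of their errors has a positive minimum $\eta$. Let $L$ be the greatest length of these strings. ∎

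On fair random input, part (b) bounds the long-run mean squared error below by $\eta^22^{-L}/(L+1)$. Any training procedure that drives this error to zero within such an architecture must therefore produce unbounded parameters.

The same reasoning applies to prediction. Let $\mathcal S$ generate its own input by emitting 1 with probability $y^t/2$. Each symbol has probability at least $0.45$. By part (b) and Pinsker's inequality, every fixed stack with a continuous output stage has a per-symbol Kullback–Leibler divergence from this source that is bounded away from zero as the length grows.

## 5 Conclusion

For hard-limiting neurons, the advantage of second-order connections disappears once output layers and state-splitting are allowed. For sigmoid neurons and exact real outputs, it survives both of these additions, and it survives multilayer feedback as well. Almost every second-order SLRNN computes a function of strings that no first-order sigmoid network computes with an output stage of the kind considered here. For stacks of bounded depth with boundedly many exponentials and logarithms in the output stage, a single length $T$ already requires size $2^{\Theta(T)}$, for all but countably many starting states.

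The separation is one of exact representation, as Theorem 3(a) makes plain. We have not shown that thresholding a second-order sigmoid network yields a language that no first-order sigmoid network accepts. Our proofs use equalities between outputs, and agreement of signs does not supply them.
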